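# The Limits of Teacher Dependence in Adversarial Distillation: When Entropy Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial distillation, a student can lose its robustness through the labels that its teacher assigns to samples the student cannot learn. Lee and Chung (2026) analyze this for two extreme teachers and at most $\log d$ unlearnable samples, which a confident teacher makes the student memorize. They also propose ranking teachers by predictive entropy on these samples. We determine how far both findings extend in their model.

Let $K$ be the number of unlearnable samples, $d$ the patch dimension, $\epsilon$ the attack budget in units of the noise level, and $\Delta$ the gap between the maximum entropy and the teacher's mean entropy on these samples. For $K\gtrsim d^4+\epsilon^3d^3$ and arbitrary soft labels on these samples, we prove that gradient descent has a threshold at $\Delta\approx K/(\epsilon^6d^4)$, up to logarithmic factors. Above it, the robust test error rises from $o(1)$ to $1-o(1)$, although no sample is memorized. Below it, the error stays $o(1)$ over an explicit horizon. A student with $\tilde O(d)$ parameters therefore needs $\tilde\Theta(\epsilon^6d^4)$ unlearnable samples before a confident teacher becomes harmless. Finally, we construct two teachers that entropy ranks in the wrong order when $K$ is just below $\epsilon^3d^3$.

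## 1. Introduction

Adversarial training (AT) fits a network to perturbed inputs (Madry et al., 2018), and its robust test accuracy often peaks and then falls (Rice et al., 2020). Adversarial distillation (AD) replaces the hard labels by the predictions of a robust teacher (Goldblum et al., 2020). Some teachers prevent the fall, while others, even more robust ones, do not.

Lee and Chung (2026) explain this with a patch model in which some samples carry a feature that the student cannot represent. A *Good Teacher* is exactly uncertain on these samples and yields robust test error $o(1)$. A *Bad Teacher* is extremely confident on them. It makes the student memorize a noise patch, and the error is then at least $1/2-o(1)$. The same paper proposes the *Unlearnable-Entropy Criterion*: prefer the teacher with the highest mean entropy on the unlearnable set.

Two questions remain. The dichotomy is proved for at most $\log d$ unlearnable samples, so does it survive when there are too many to memorize? And two extreme teachers cannot distinguish entropy from any other measure of confidence, so is entropy the right statistic?

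We answer both questions in the same model. Our contributions are the following.

- First, we prove that with enough unlearnable samples, mean entropy decides the outcome of distillation, with matching upper and lower bounds up to logarithms (Theorem 4.7). The failure occurs while the student's logit on every unlearnable sample is $o(1)$.
- Second, we locate the end of the dichotomy at $K=\tilde\Theta(\epsilon^6d^4)$ unlearnable samples (Theorem 4.8).
- Finally, we show that the criterion needs $K=\tilde\Omega(\epsilon^3d^3)$ to be valid for all teachers. Just below that size, a single hard label can destroy robustness (Theorem 4.9).

## 2. Related Work

**Teacher Dependence in Adversarial Distillation.** The closest work is Lee and Chung (2026, Theorems 4.7–4.8 and Section 5.3). We use their data, student, loss and training adversary, the last of which comes from Li and Li (2025). Earlier, Lee and Chung (2025) observed that low teacher entropy accompanies high student variance, and Menon et al. (2021) interpreted soft labels as variance reduction. Our threshold makes this view quantitative. We know of no earlier guarantee for the entropy criterion.

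**Memorization and Robustness.** Interpolating noisy labels can force adversarial vulnerability (Sanyal et al., 2021; Bubeck et al., 2021; Paleka and Sanyal, 2023). Those bounds do not apply to our student, which is far from interpolation. Robustness can also need more samples than accuracy (Schmidt et al., 2018). Ranade and Sahai (2026) trace such a gap to nuisance weights in overparameterized linear regression. Our threshold is quartic in the dimension and concerns a nonconvex, underparameterized student.

**Tools for the Analysis.** Gradient ascent on a homogeneous correlation increases its normalized value and can blow up in finite time (Kumar and Haupt, 2024; compare Lyu and Li, 2020). Lemma B.3 is a quantitative version that tolerates perturbations. We also use the small-ball method of Mendelson (2015), and a comparison of tensor norms in the manner of Bubeck et al. (2021).

## 3. Motivation

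The following calculation is heuristic and is not used in the proofs.

On noise patches, the student computes a cubic form $A$. On unlearnable samples the labels are independent of everything the student sees, so they correlate with $A$ only by chance. The variance of that correlation is proportional to $K\Delta$. Optimizing over $d$ directions lowers the summed loss by about $\sqrt{dK\Delta}\,\|A\|$, while the curvature of the loss raises it by about $K\|A\|^2$. These balance at $\|A\|\approx\sqrt{d\Delta/K}$.

For large $K$ this is too small to fit any sample. An $\ell_\infty$ attack, however, has Euclidean length $\epsilon\sqrt d$ and amplifies $A$ by $(\epsilon\sqrt d)^3$. It overcomes a logarithmic signal margin once $\Delta\gtrsim K/(\epsilon^6d^4)$. A proof must show that gradient descent, started near a degenerate saddle, reaches this balance and stays there.

## 4. Theoretical Analysis

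### 4.1 Problem Setup

We rescale so that the noise level is $\sigma_n=1$. Limits are taken as $d\to\infty$, and "with high probability" means probability $1-o(1)$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log d$.

**Definition 4.1 (Data).** Let $u=e_1$, $v=e_d$ and $\mathcal V=\{u,v\}^\perp$. A sample has a uniform label $y\in\{\pm1\}$ and $P$ patches in $\mathbb R^d$. One patch, in a random position, equals $\alpha yu$ if the sample is *learnable* and $\alpha yv$ if it is *unlearnable*. The others are independent standard Gaussian vectors in $\mathcal V$. The training set has $n$ learnable samples, indexed by $\mathcal S_L$, and $K$ unlearnable samples, indexed by $\mathcal S_U$. Put $N=n+K$.

**Definition 4.2 (Student).** The student is $f_W(X)=\sum_{r=1}^m\sum_{p=1}^P\langle w_r,x_p\rangle^3$. The $v$-coordinate of each filter is frozen at zero. The other coordinates start as independent $\mathcal N(0,\sigma_0^2)$ variables.

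**Definition 4.3 (Teacher).** A teacher is specified by its margins $b_i=y_if_{\mathrm T}(X_i)$, fixed independently of the noise patches and the initialization. We require $b_i\ge d$ on $\mathcal S_L$, and allow any $b_i\in[-\infty,\infty]$ on $\mathcal S_U$. Let $\sigma$ be the sigmoid and $h$ the binary entropy in nats. Define

$$\beta=(\tanh(b_i/2))_{i\in\mathcal S_U},\qquad \lambda=\sqrt d\,\|\beta\|_2+d^{3/2}\|\beta\|_\infty,$$

and the *entropy deficit*

$$\Delta=\log2-\frac1K\sum_{i\in\mathcal S_U}h(\sigma(b_i)).$$

The series $\log2-h(\frac{1+x}2)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}$ gives

$$\tfrac12\|\beta\|_2^2\le K\Delta\le\|\beta\|_2^2.\tag{1}$$

The Good Teacher has $\beta=0$. A teacher is *confident* if every $\beta_i\ge1/2$. This includes the Bad Teacher and hard-label AT.

**Definition 4.4 (Training and Evaluation).** As in Lee and Chung (2026, Appendix D.4), the training adversary forms $\tilde X_i$ by lowering the signal strength to $\bar\alpha=\alpha-\epsilon$. With $\ell(x)=\log(1+e^{-x})$, we run gradient descent with step $\eta$ on

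$$\frac1N\sum_i\Big[\sigma(b_i)\,\ell\big(y_if_W(\tilde X_i)\big)+\sigma(-b_i)\,\ell\big(-y_if_W(\tilde X_i)\big)\Big].$$

Iterate $t$ has *time* $\tau=\eta t/N$, and training ends at time $\tau_{\rm end}$. The robust test error is

$$\Pr\Big[\min_{\|\delta\|_\infty\le\epsilon}yf_W(X+\delta)<0\Big]$$

for a fresh learnable sample. The student is *robust* on a time interval if this error is $o(1)$ uniformly over the iterates in that interval, and *broken* if it is uniformly $1-o(1)$.

An attack is *separated* if it moves the signal patch only along $u$ and the noise patches only within $\mathcal V$. The attack constructed by Lee and Chung is separated, and so is the attack in all our failure results.

**Condition 4.5.** Fix a constant $C_0$ and let $M=m\log d$. We assume throughout:

- (A1) $2\le P\le C_0$ and $\log d\le m\le\log^{C_0}d$.
- (A2) $\epsilon\ge1$ and $\alpha\ge\epsilon\sqrt d$.
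- (A3) $\sigma_0\le M^{-10}\min\{1/\alpha,\,1/(\epsilon d)\}$.
- (A4) $K\ge1$ and $n\ge\max\{K,d^3\}$.
- (A5) $N,\alpha,1/\sigma_0,\tau_{\rm end}\le d^{C_0}$, and $\eta=d^{-C_1}$ for a constant $C_1$ sufficiently large in terms of $C_0$.

**Remark 4.6.** The factor $M$ is polylogarithmic, and we have not optimized its powers. Conditions (A1) and (A3) parallel those of Lee and Chung. We require a stronger signal and a smaller step, and (A4) replaces their assumption $d\gtrsim N^2$. The two regimes are therefore disjoint.

### 4.2 Main Theoretical Results

Put $\mu=\alpha\sigma_0+\epsilon/\alpha$. The signal learning time, the noise fitting time and the horizon are

$$\tau_0=\frac{M}{n\alpha^3\sigma_0},\qquad \tau_1=\frac{M^4}{\lambda\sigma_0\sqrt d},\qquad \tau_{\max}=\frac{K}{M^2\mu\lambda^2\epsilon^2d},\tag{2}$$

with $1/0=\infty$.

**The Entropy Threshold.** The first theorem makes no assumption on how the teacher distributes its confidence over $\mathcal S_U$, or on whether its predictions there are correct.

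**Theorem 4.7 (Entropy Threshold).** *Let $K\ge M^{15}(d^4+\epsilon^3d^3)$ and $\Delta_*=K/(\epsilon^6d^4)$. For every teacher, with high probability, the student is robust at the first iterate after $\tau_0$, and $\max_{i\in\mathcal S_U}|f_W(X_i)|=o(1)$ throughout training. Moreover:*

1. ***High entropy.*** *If $\Delta\le M^{-5}\Delta_*$, the student is robust on $[\tau_0,\tau_{\max}]$. Against separated attacks it is robust on $[\tau_0,\tau_{\rm end}]$.*
2. ***Low entropy.*** *If $\Delta\ge M^{30}\Delta_*$, the student is broken on $[\tau_1,\tau_{\rm end}]$.*

Part 1 is not an early-stopping effect. For example, take $\alpha=\epsilon\sqrt d$ and $\sigma_0=M^{-10}/(\epsilon d)$. Then every teacher in part 1 has $\tau_{\max}\ge\tilde\Omega(\sqrt d)\,\tau_1$. Since $\tau_1$ decreases with $\lambda$, this horizon also far exceeds the time by which every teacher in part 2 has failed.

**The Range of the Dichotomy.** We next return to the Good Teacher and to confident teachers.

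**Theorem 4.8 (Range of the Dichotomy).** *Let $K_*=\epsilon^6d^4$. With high probability, the Good Teacher's student is robust on $[\tau_0,\tau_{\rm end}]$, for every $K$. Under a confident teacher, with high probability, the student is robust at the first iterate after $\tau_0$, and:*

1. *If $K\ge M^5K_*$, the conclusions of Theorem 4.7(1) hold.*
2. *If $M^5d^4\le K\le M^{-31}K_*$, the student is broken on $[\tau_1,\tau_{\rm end}]$.*
3. *If $1\le K\le M^5d^4$, $\epsilon\ge M^3\sqrt d$ and $\tau_{\rm end}\ge M/(\sigma_0\sqrt d)$, the student is broken at some later iterate.*

Thus the harm done by a confident teacher extends to $\tilde\Theta(\epsilon^6d^4)$ unlearnable samples and ends there.

**The Limit of the Criterion.** The last theorem shows why Theorem 4.7 requires $K\gtrsim\epsilon^3d^3$.

**Theorem 4.9 (Reversed Ranking).** *Let $P=2$, $\epsilon=\sqrt d$, $\alpha=d$, $\sigma_0=d^{-2}$, $\tau_{\rm end}=d^{0.9}$ and $n=K=\lfloor M^{-15}\epsilon^3d^3\rfloor$. Teacher I has $\beta_i=1$ on one unlearnable sample and $\beta_i=0$ on the others. Teacher II has $\beta_i=\sqrt{d/K}$ on all of them.*

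*The entropy deficit of Teacher II is at least $d/2$ times that of Teacher I. Yet, with high probability, on $[5\sqrt d,\,d^{0.9}]$ the student of Teacher I is broken and the student of Teacher II is robust.*

### 4.3 Proof Sketch: Learning Dynamics

**Signal Learning.** The signal is learned before the noise weights can grow. Its margin then stays between $1$ and $O(\log d)$, and the learnable samples exert little further force (Lemmas B.1 and B.2).

**Upper Bound on Noise Fitting.** The loss on $\mathcal S_U$ has curvature of order $K$, uniformly over cubic forms. Since the total loss does not increase, $\|A\|$ cannot exceed $\tilde O(\lambda/K)$ by more than a harmless term (Lemma C.1).

**Lower Bound on Noise Fitting.** The noise weights first align with the chance correlation in the labels (Lemma C.3). The alignment survives while their norm grows, until the loss has dropped by $\tilde\Omega(\lambda^2/K)$. Every student with such a low loss has $\|A\|=\tilde\Omega(\lambda/K)$, so the failure persists (Lemma C.2).

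## 5. Conclusion

In the data-rich regime of the Lee–Chung model, robustness is governed by $\epsilon^6d^4\Delta/K$. This justifies the entropy criterion, shows that teacher-induced failure needs no memorization, and fixes the sample size at which the teacher stops mattering.

Three limitations remain. As in the original model, the training adversary is weaker than the test adversary. For $K<M^5d^4$, our failure result for confident teachers needs a large budget and concerns one iterate. Finally, our success guarantee against unrestricted attacks has a horizon, as the original one does. We need it only to exclude large filters that cancel in $A$, a known degeneracy of low-rank tensor fitting (de Silva and Lim, 2008). We do not know whether it can be removed.

## Appendix A. Proof Preliminaries

Constants $C,c>0$ depend only on $C_0$, and $d$ is large. In particular, $M/m=\log d$ exceeds any constant.

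### A.1 Reduced Form of the Objective

Condition on the labels, signal positions and teacher margins. Let $\xi_{ij}$, for $j<P$, be the noise patches of sample $i$ multiplied by $y_i$. They are independent standard Gaussians in $\mathcal V$.

Write $w_r=a_ru+z_r$ with $z_r\in\mathcal V$. Put $Z=(z_1,\dots,z_m)$, $\rho=\|Z\|_F$ and $\rho_0=\rho(0)$.

For a symmetric 3-tensor $B$, write $B(z)=B(z,z,z)$ and let $\|B\|$ be its norm as a trilinear form. By Banach's theorem on symmetric forms, $\|B\|=\max_{\|z\|=1}B(z)$. Define

$$A=\sum_rz_r^{\otimes3},\qquad F_i=\sum_jA(\xi_{ij}),\qquad S=\bar\alpha^3\sum_ra_r^3,$$

$$G=\sum_{i\in\mathcal S_U}\sum_j\beta_i\xi_{ij}^{\otimes3},\qquad g(Z)=\langle G,A\rangle=\sum_{i\in\mathcal S_U}\beta_iF_i.$$

The student's training margin is $S+F_i$ on $\mathcal S_L$ and $F_i$ on $\mathcal S_U$. Since $\ell(x)=\log(2\cosh(x/2))-x/2$, the objective multiplied by $N$ equals $\mathcal L+\sum_{\mathcal S_L}\sigma(-b_i)(S+F_i)$, where

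$$\mathcal L=\mathcal L_L+K\log2-H\ge0,\qquad \mathcal L_L=\sum_{\mathcal S_L}\ell(S+F_i),\qquad H=\frac g2-\sum_{\mathcal S_U}\log\cosh\frac{F_i}2.\tag{3}$$

The critical scales are

$$\rho_c=\frac1{\epsilon\sqrt d},\qquad \lambda_*=K\rho_c^3=\sqrt{dK\Delta_*}.$$

### A.2 Properties of the Data and Initialization

**Lemma A.1.** *With high probability, the following hold.*

- *(P1) Every $\|\xi_{ij}\|^2$ lies in $[2d/3,2d]$.*
- *(P2) $\|G\|\le C\lambda$.*
- *(P3) For $I\in\{\mathcal S_L,\mathcal S_U\}$ and all $z$, $\sum_{i\in I,j}\langle z,\xi_{ij}\rangle^6\le C(|I|+d^3)\|z\|^6$.*
- *(P4) If $K\ge Md^3$, then for every symmetric 3-tensor $B$ on $\mathcal V$, at least $cK$ indices $i\in\mathcal S_U$ satisfy $|\sum_jB(\xi_{ij})|\ge\|B\|_F$.*
- *(P5) Every $r$ has $\frac12\sigma_0\sqrt d\le\|z_r(0)\|\le2\sigma_0\sqrt d$ and $|a_r(0)|\le\sigma_0\log d$. Some $r$ has $a_r(0)\ge\sigma_0/2$.*
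- *(P6) At every iterate, some unit $z\in\mathcal V$ satisfies $A(z)=\|A\|$ and $\|z\|_\infty\le(\log d)/\sqrt d$.*

*Proof.* (P1) and (P5) follow from Gaussian tail bounds, union bounds and $m\to\infty$.

For (P2), Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) gives, for independent standard Gaussians $\gamma_k$ and fixed weights $x_k$,

$$\Pr\Big[\Big|\sum_kx_k\gamma_k^3\Big|>C\big(\|x\|_2\sqrt t+\|x\|_\infty t^{3/2}\big)\Big]\le2e^{-t}.$$

Apply this with $t=3d$ on a $1/6$-net of the unit sphere of size at most $13^d$. The maximum of $|G(z)|$ over the net is at least $\|G\|/2$.

For (P3), fix a unit $z$. The sixth root of the sum is a 1-Lipschitz function of independent standard Gaussians, with mean at most $(15P|I|)^{1/6}$. It exceeds its mean by $3\sqrt d$ with probability at most $e^{-9d/2}$. As a function of $z$ it is a seminorm, so the same net suffices.

For (P4), let $Y$ be a sum of one or more independent copies of $B(\xi)$. Then $\mathbb EY^2\ge6\|B\|_F^2$, and Gaussian hypercontractivity gives $\mathbb EY^4\le9^3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality,

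$$\Pr[|Y|\ge\|B\|_F]\ge c.\tag{4}$$

As $B$ varies, these events are unions of two halfspaces in the variable $\sum_j\xi_j^{\otimes3}$. Their VC dimension is therefore $O(d^3)$. The expected largest deviation of their empirical frequencies is $O(\sqrt{d^3/K})=o(1)$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality gives (P4).

For (P6), choose a measurable maximizer of $A$ at each iterate. Apply one independent uniform rotation of $\mathcal V$ to the data and the initialization. This preserves their law and rotates the whole trajectory. Each rotated maximizer is uniform on the sphere, so it violates the bound with probability at most $2de^{-c\log^2d}$. There are polynomially many iterates. ∎

We work on this event from now on. By (A2), (A3), (P1) and (P5),

$$\rho_0\le\rho_c/M^9,\qquad 1/\alpha\le\rho_c\le d^{-1/2},\qquad |F_i|\le Cd^{3/2}\|A\|,\qquad \|A\|\le\|A\|_F\le\rho^3.\tag{5}$$

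Let $(q_k)$ be an orthonormal basis of the span of the $z_r$, and let $\Pi$ project onto that span. The expansions $g=\sum_rG(z_r)=\sum_{k,l}G(q_k,q_l,A(q_k,q_l,\cdot))$ give

$$|g(Z)|\le C\lambda\min\{\rho^3,\ m\|A\|_F,\ m^2\|A\|\}.\tag{6}$$

For $I\in\{\mathcal S_L,\mathcal S_U\}$ and $x\in\mathbb R^I$, Hölder's inequality and (P3) give

$$\sum_{i\in I}F_i^2\le C(|I|+d^3)\min\{\rho^6,m^3\|A\|^2\},\qquad \Big\|\sum_{i\in I}x_i\nabla_{z_r}F_i\Big\|\le C\sqrt{|I|+d^3}\,\|x\|_2\|z_r\|^2.\tag{7}$$

The bound involving $\|A\|$ uses $A(\xi)^2\le\|A\|^2\|\Pi\xi\|^6\le m^2\|A\|^2\sum_k\langle q_k,\xi\rangle^6$.

### A.3 Gradient Descent as a Perturbed Flow

Interpolate the iterates linearly in $\tau$. We write $\omega$ for any term of size at most $d^{-B}$, where the constant $B$ can be made as large as we wish by increasing $C_1$. Such a term remains negligible after multiplication by $d^C$ or integration over time.

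**Lemma A.2.** *Throughout training, $\|W\|\le3d^{C_0}$, consecutive iterates differ by $\omega$, and $\dot W=-\nabla\mathcal L(W)+\omega$. For $\tau'\le\tau$,*

$$H(\tau)\ge H(\tau')-\mathcal L_L(\tau')-\omega.\tag{8}$$

*Proof.* On the ball $\|W\|\le d^{C_0+1}$, the first two derivatives of $\mathcal L$, $S$ and $F_i$ are at most $d^C$. Also $\sigma(-b_i)\le e^{-d}$ on $\mathcal S_L$. While the path stays in the ball, the steps and the error in the flow equation are thus at most $(\eta+e^{-d})d^C$. Hence $\dot{\mathcal L}\le-\frac12\|\dot W\|^2+\omega$.

All initial margins are $o(1)$, so $\mathcal L(0)\le N$ and $\int\|\dot W\|^2\le2N+1$. By Cauchy–Schwarz, $\|W\|\le1+\sqrt{\tau_{\rm end}(2N+1)}\le3d^{C_0}$, and the path never leaves the ball. Finally, $\mathcal L(\tau)\le\mathcal L(\tau')+\omega$ and $\mathcal L_L(\tau)\ge0$ give (8). ∎

## Appendix B. Learning Dynamics

Let $\psi(x)=\sigma(-x)$ and $\Psi=\sum_{\mathcal S_L}\psi(S+F_i)$. Lemma A.2 gives

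$$\dot a_r=3\bar\alpha^3a_r^2\Psi+\omega,\qquad \dot Z=\tfrac12\nabla g(Z)-D+E+\omega,\tag{9}$$

where

$$D=\tfrac12\sum_{\mathcal S_U}\tanh(F_i/2)\nabla F_i,\qquad E=\sum_{\mathcal S_L}\psi(S+F_i)\nabla F_i.$$

By (7), homogeneity and $x\tanh x\ge\log\cosh x$,

$$\|D_r\|\le C(K+d^3)\min\{\rho^3,m^{3/2}\|A\|\}\|z_r\|^2,\qquad \langle D,Z\rangle\ge3\sum_{\mathcal S_U}\log\cosh\frac{F_i}2\ge0.\tag{10}$$

Call $\tau$ *regular* if $\max_i|F_i|\le1$ throughout $[0,\tau]$. At a regular time the terms of $\Psi$ agree up to a factor $e^2$. Then (7) and $n\ge d^3$ give

$$\|E_r\|\le C\Psi\|z_r\|^2.\tag{11}$$

### B.1 Signal Learning

**Lemma B.1.** *At a regular time $\tau$,*

$$a_r\ge-2\sigma_0\log d,\qquad S\le C\log d,\qquad \int_0^\tau\Psi\le\frac C{\alpha^3\sigma_0}.$$

*If also $\tau\ge\tau_0$, then*

$$S\ge1,\qquad \int_{\tau_0}^\tau\Psi\le\frac M{\alpha^2},\qquad \Psi\le\mathcal L_L\le\frac M{\alpha^2\tau}.$$

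*Proof.* By (9), each $a_r$ and $S$ is nondecreasing up to $\omega$, which gives the first bound. Since $\Psi\le ne^{1-S}$, we have $\frac d{d\tau}e^S\le d^C+\omega e^S$, which gives the second. For the third, integrate $\frac d{d\tau}(-1/a_r)=3\bar\alpha^3\Psi+\omega$ for a filter with $a_r(0)\ge\sigma_0/2$.

For $s'\le s\le\tau$, the near-monotonicity of $S$ gives $\Psi(s')\ge n\psi(S(s))/3$. Taking $s=\tau_0/2$ in the third bound yields $\psi(S(\tau_0/2))\le C/M$. So $S(\tau_0/2)\ge2$, and some $a_r(\tau_0/2)\ge m^{-1/3}/\alpha$.

Integrating the equation for this filter from $\tau_0/2$ gives

$$\frac{\tau n\psi(S(\tau))}6\le\int_{\tau_0/2}^\tau\Psi\le\frac{Cm^{1/3}}{\alpha^2}.$$

It remains to use $\Psi\le\mathcal L_L\le ne^{1-S}\le2en\psi(S)$. ∎

**Lemma B.2 (Early Phase).** *Let $\tau_a=1/(M^3\lambda\rho_0)$. Then $\tau_0=o(\tau_a)$. Every $\tau\le\tau_a$ is regular and has $\rho\le\frac32\rho_0$. At regular times $\tau\ge\tau_a$,*

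$$\Psi\le\mathcal L_L\le\lambda\rho_c^3/M^5.\tag{12}$$

*Proof.* Since $\lambda\le2\sqrt{dn}$, we have $\tau_0/\tau_a=\tilde O(d/(\sqrt n\alpha^3))=o(1)$.

Until $\rho$ reaches $2\rho_0$, all times are regular by (5). Over this period (9)–(11) give $\dot\rho\le C(\lambda+\Psi)\rho^2+\omega$. Up to time $\tau_a$, the increase of $\rho$ is therefore at most

$$C\rho_0\big(M^{-3}+\sqrt{md}/\alpha^3\big)+\omega=o(\rho_0).$$

Finally, (12) follows from Lemma B.1 and (5). ∎

### B.2 Escape from the Origin

Let $Q$ be a homogeneous cubic polynomial on a Euclidean space, and let $\dot x=\frac12\nabla Q(x)+e$. Put $\hat x=x/\|x\|$, $k=Q(\hat x)$ and $\bar e=e/\|x\|^2$. Let $q$ be the component of $\nabla Q(\hat x)$ orthogonal to $\hat x$. Differentiation gives

$$\frac{d\|x\|}{d\tau}=\|x\|^2\Big(\frac32k+\langle\bar e,\hat x\rangle\Big),\qquad \dot k=\|x\|\Big(\frac12\|q\|^2+\langle q,\bar e\rangle\Big).\tag{13}$$

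**Lemma B.3.** *Suppose that $\|x(\tau')\|\ge d^{-C}$ and $k(\tau')\ge2\kappa>0$. Suppose that on $[\tau',\tau'']$ we have $\|x\|\le d^C$, and $\|\bar e\|\le\kappa/\log d$ whenever $\|x\|\ge\|x(\tau')\|/2$. Then $k\ge\kappa$ on this interval, and*

$$\tau''-\tau'<\frac1{\kappa\|x(\tau')\|}.$$

*Proof.* As long as $k\ge\kappa$, (13) gives $d\|x\|/d\tau\ge\kappa\|x\|^2$ and

$$\dot k\ge-\tfrac12\|x\|\|\bar e\|^2\ge-\frac{\kappa}{2\log^2d}\,\frac{d\log\|x\|}{d\tau}.$$

The total increase of $\log\|x\|$ is $O(\log d)$. So $k$ decreases by $o(\kappa)$ and never reaches $\kappa$. Integrating $\frac d{d\tau}\|x\|^{-1}\le-\kappa$ bounds the length of the interval. ∎

### B.3 From Weights to Test Error

**Lemma B.4.** *Consider an iterate at a regular time $\tau$.*

1. *If $\|A\|\ge M^5\rho_c^3$, the student is broken by a separated attack.*
2. *If $\tau\ge\tau_0$ and $\|A\|=o(\rho_c^3)$, the student is robust against separated attacks. If also $\mu\rho^2\log d=o(\rho_c^2)$, it is robust against all attacks.*

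*Proof.* Multiply the test patches by $y$. With probability $1-o(1)$, each noise patch $\xi$ has $\|\xi\|\le2\sqrt d$ and $\|\Pi\xi\|\le M$.

For part 1, take $z$ from (P6) and $s=1/(\rho_c\log d)$. Lower the signal strength to $\bar\alpha$, and add $-sz$ to one noise patch. This attack is admissible and separated. Since $s\gg M$, the margin is at most

$$S-\|A\|(s^3-CMs^2)\le C\log d-\frac{M^5}{2\log^3d}<0.$$

For part 2, write each attacked patch, without its $v$-component, as $s_pu+\zeta_p$ with $\zeta_p\in\mathcal V$. Then $\|\zeta_p\|\le3/\rho_c$. On the signal patch $|s_p-\alpha|\le\epsilon$, and elsewhere $|s_p|\le\epsilon$. A separated attack leaves a margin of at least $S-C\|A\|/\rho_c^3>0$.

For a general attack, put $x=a_rs_p$ and $t=\langle z_r,\zeta_p\rangle$. The margin is

$$\sum_pA(\zeta_p)+\sum_{r,p}x(x^2+3xt+3t^2),\qquad\text{and}\qquad \frac{x^2}4\le x^2+3xt+3t^2\le5(x^2+t^2).$$

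Let $S_+=\bar\alpha^3\sum_r\max(a_r,0)^3$, so that $S_+\ge S\ge1$. On the signal patch, filters with $a_r\ge0$ contribute at least $S_+/4$. By Lemma B.1, all other pairs $(r,p)$ have $|x|\le4\mu S_+^{1/3}\log d$. Also $\sum_{r,p}t^2\le C\rho^2/\rho_c^2$. The margin is therefore at least

$$\frac{S_+}4-\frac{C\|A\|}{\rho_c^3}-CS_+\Big(m\mu^3\log^3d+\frac{\mu\rho^2\log d}{\rho_c^2}\Big).$$

This is positive, by the hypotheses and $\mu\le2M^{-10}$. ∎

Together with (5), Lemmas B.2 and B.4 show that **every student is robust on $[\tau_0,\tau_a]$**. This interval contains the first iterate after $\tau_0$.

## Appendix C. The Entropy Threshold

In this appendix we assume

$$K\ge Md^3,\qquad \lambda\le\frac K{M^2d^{3/2}}.\tag{R}$$

If $K\ge M^5d^4$, then $\lambda\le2\sqrt{dK}$, and (R) holds for every teacher.

### C.1 Upper Bound on Noise Fitting

**Lemma C.1.** *Under (R), at all times,*

$$\|A\|_F\le\frac{M\lambda}K+\frac{\rho_c^3}M,\qquad \max_i|F_i|\le\frac CM,\qquad \rho^2\le7M\rho_c^2+\frac{Cm^2\lambda^2\tau}K.$$

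*If $\lambda\le\lambda_*/M^2$, the conclusions of Theorem 4.7(1) hold.*

*Proof.* Put $R=\|A\|_F$. By (6) and (P4),

$$H\le Cm\lambda R-cK\min\{R,R^2\}.\tag{14}$$

Since $m\lambda=o(K)$, we always have $H\le Cm^2\lambda^2/K$. If $R\ge1$, then $H\le-cK$.

Before $\tau_a$, the bound on $R$ follows from Lemma B.2. After $\tau_a$, apply (8) with $\tau'=\tau_a$. Then (5)–(7), (12) and the AM–GM inequality give

$$-H\le C\lambda\rho_0^3+CK\rho_0^6+\frac{\lambda\rho_c^3}{M^5}+\omega\le C\Big(\frac{\lambda^2}K+\frac{K\rho_c^6}{M^{10}}\Big)=o(K).$$

So $R<1$, and (14) yields $R\le C(m\lambda/K+\rho_c^3/M^5)$. This proves the first bound. The second follows from (5) and (R). In particular, all times are regular.

By (9), (10) and regularity, $\frac d{d\tau}\rho^2\le6H+6\Psi+\omega$. Integrating from $\tau_0$ and using Lemmas B.1 and B.2 proves the third bound.

Now let $\lambda\le\lambda_*/M^2$. Then $\|A\|\le2\rho_c^3/M$ at all times. For $\tau\le\tau_{\max}$,

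$$\frac{\mu\rho^2\log d}{\rho_c^2}\le7\mu M\log d+\frac{Cm^2\log d}{M^2}=o(1).$$

Lemma B.4(2) completes the proof. ∎

### C.2 Lower Bound on Noise Fitting

Say that the run *aligns* at a time $\tau_b\ge\tau_a$ if at that time

$$\rho_0/2\le\rho\le2\rho_0\qquad\text{and}\qquad g(Z)\ge2\lambda\rho^3/M^3.$$

**Lemma C.2.** *Assume (R) and $\lambda\ge M^{15}\lambda_*$, and suppose that the run aligns at $\tau_b$. Then for all $\tau\ge\tau_b+2M^3/(\lambda\rho_0)$ we have $\|A\|\ge\lambda/(M^{10}K)$, and the student is broken.*

*Proof.* Put $\kappa=\lambda/M^3$ and $\rho_1^3=\lambda/(M^5K)$. Then $\rho_1>2\rho_0$. All times are regular by Lemma C.1. After $\tau_b$, and while $\rho_0/4\le\rho\le\rho_1$, the bounds (10)–(12) give

$$\|-D+E+\omega\|\le C(K\rho_1^3+\lambda\rho_c^3)\rho^2+\omega\le\frac{\kappa\rho^2}{\log d}.$$

Apply Lemma B.3 with $Q=g$ and $x=Z$. The norm $\rho$ reaches $\rho_1$ at a time $\tau_c\le\tau_b+2/(\kappa\rho_0)$, and $g\ge\kappa\rho_1^3$ at that time. By (7) and (12),

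$$H(\tau_c)\ge\frac{\kappa\rho_1^3}2-CK\rho_1^6\ge\frac{\lambda^2}{3M^8K},\qquad \mathcal L_L(\tau_c)\le\frac{\lambda\lambda_*}K\le\frac{\lambda^2}{M^{15}K}.$$

So (8) gives $H\ge\lambda^2/(4M^8K)$ at all later times. On the other hand, $H\le g/2\le Cm^2\lambda\|A\|$ by (6). Hence

$$\|A\|\ge\frac{\lambda}{M^{10}K}\ge M^5\rho_c^3,$$

and Lemma B.4(1) applies. ∎

**Lemma C.3 (Alignment).** *Assume (R), $\lambda\ge M^{15}\lambda_*$, $\|\beta\|_2\ge d$ and $\tau_{\rm end}\ge\tau_1$. With high probability, the run aligns by time $CM^2/(\lambda\rho_0)$, and the student is broken on $[\tau_1,\tau_{\rm end}]$.*

*Proof.* **Step 1: Initial value and gradient.** Here $\sqrt d\|\beta\|_2\le\lambda\le2\sqrt d\|\beta\|_2$. Given $Z(0)$, the variable $g(Z(0))$ is centered and has variance at most $C\|\beta\|_2^2\rho_0^6$. So, with high probability,

$$|g(Z(0))|\le M\lambda\rho_0^3/\sqrt d.$$

Let $z=z_1(0)/\|z_1(0)\|$. Condition on $z$ and on the numbers $\langle z,\xi_{ij}\rangle$. The component of $G(z,z,\cdot)$ orthogonal to $z$ is then a centered isotropic Gaussian in dimension $d-3$, with coordinate variance

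$$V=\sum_{i\in\mathcal S_U,\,j}\beta_i^2\langle z,\xi_{ij}\rangle^4.$$

We have $\mathbb EV\ge3\|\beta\|_2^2$ and $\operatorname{Var}V\le C\|\beta\|_2^2$. Thus $V\ge\|\beta\|_2^2$ with high probability. With (P5), this gives $\|\nabla g(Z(0))\|\ge c\lambda\rho_0^2/m$ with high probability.

Let $\mathcal B$ be the ball of radius $\rho_0/M$ around $Z(0)$. On $\mathcal B$ we have $\|\nabla^2g\|\le C\lambda\rho_0$, and hence

$$\|\nabla g\|\ge4\lambda\rho_0^2/M.\tag{15}$$

**Step 2: The early phase.** Note that $K\rho_0^3\le\lambda/M^{27}$. By (9)–(11) and Lemma B.1, $\|Z(\tau_a)-Z(0)\|\le C\rho_0/M^3$. It follows that $g(Z(\tau_a))\ge-C\lambda\rho_0^3/M^3$.

**Step 3: Leaving the ball.** After $\tau_a$, and while $Z\in\mathcal B$, the bounds (10)–(12) and (15) give $\|-D+E+\omega\|\le\|\nabla g\|/4$. Therefore

$$\dot g\ge\tfrac14\|\nabla g\|^2\ge\tfrac13\|\nabla g\|\|\dot Z\|.$$

Since $|g|\le C\lambda\rho_0^3$ on $\mathcal B$, the first inequality forces an exit at a time $\tau_b\le CM^2/(\lambda\rho_0)$. Between $\tau_a$ and $\tau_b$ the path has length at least $(1-o(1))\rho_0/M$. The second inequality and (15) then give $g(Z(\tau_b))\ge\lambda\rho_0^3/M^2$. So the run aligns at $\tau_b$.

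Finally, $\tau_b+2M^3/(\lambda\rho_0)\le\tau_1$, and Lemma C.2 applies. ∎

### C.3 Proof of Theorem 4.7

The hypothesis on $K$ gives (R) and $\lambda_*\ge M^{15}d^{3/2}$. Early robustness was shown in Appendix B. The bound on the unlearnable logits is part of Lemma C.1.

If $\Delta\le M^{-5}\Delta_*$, then (1) gives

$$\lambda\le\sqrt{2dK\Delta}+d^{3/2}\le\lambda_*/M^2,$$

and Lemma C.1 proves part 1.

If $\Delta\ge M^{30}\Delta_*$, then (1) gives $\sqrt d\|\beta\|_2\ge M^{15}\lambda_*\ge d^{3/2}$. Thus $\lambda\ge M^{15}\lambda_*$ and $\|\beta\|_2\ge d$, and Lemma C.3 proves part 2. ∎

## Appendix D. The Limits of the Dichotomy and of the Criterion

### D.1 Proof of Theorem 4.8

Every student is robust on $[\tau_0,\tau_a]$, and the Good Teacher has $\tau_a=\infty$.

For a confident teacher and $K\ge M^5d^4$, condition (R) holds and $\|\beta\|_2\ge d$. Moreover,

$$\tfrac12\sqrt{K_*/K}\le\lambda/\lambda_*\le2\sqrt{K_*/K}.$$

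Parts 1 and 2 now follow from Lemmas C.1 and C.3.

In part 3, the hypotheses give

$$\alpha\ge d,\qquad \rho_c^3\le M^{-9}d^{-3},\qquad (K+d^3)\rho_c^3\le2\sqrt K/M^9,\qquad \sqrt K\le\lambda\le2d^{3/2}\sqrt K.\tag{16}$$

**Step 1: A favorable filter.** Expand

$$\|G\|_F^2=\sum\beta_i\beta_{i'}\langle\xi_{ij},\xi_{i'j'}\rangle^3.$$

The diagonal terms sum to at least $cKd^3$. The terms of distinct unordered pairs are centered and uncorrelated, so the rest has variance $O(K^2d^3)$. Hence $\|G\|_F^2\ge cKd^3$ with high probability.

Given the data, (4) and symmetry show that the independent events $G(z_r(0))\ge\sigma_0^3\|G\|_F$ each have probability at least $c$. By (P5), with high probability some filter $r$ has $k(0)\ge3\kappa$, where $k=G(z_r)/\|z_r\|^3$ and $\kappa=c\sqrt K$.

**Step 2: The early phase.** Use (13) with $Q=G$ and $x=z_r$. On $[0,\tau_a]$, the bounds (10), (11) and (16) and Lemma B.1 show that $\log\|z_r\|$ changes by $o(1)$. Since $\|q\|\le C\lambda$, the decrease of $k$ on this interval is at most

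$$C\lambda\rho_0\int_0^{\tau_a}\big[(K+d^3)\rho_0^3+\Psi\big]+\omega\le C(K+d^3)\rho_0^3+\frac{C\lambda\sqrt{md}}{\alpha^3}+\omega=o(\sqrt K).$$

Thus $k(\tau_a)\ge2\kappa$ and $\|z_r(\tau_a)\|\ge\sigma_0\sqrt d/3$.

**Step 3: Growth of $A$.** Put $\tau_2=M/(\sigma_0\sqrt d)$, and suppose that $\|A\|\le2M^5\rho_c^3$ on $[0,\tau_2]$. These times are regular by (5). On $[\tau_a,\tau_2]$, whenever $\|z_r\|\ge\sigma_0\sqrt d/6$, the bounds (10)–(12) and (16) give

$$\|\bar e\|\le Cm^{3/2}M^5(K+d^3)\rho_c^3+C\lambda\rho_c^3+\omega\le\kappa/\log d.$$

Lemma B.3 then yields $\tau_2\le\tau_a+3/(\kappa\sigma_0\sqrt d)\le C/(\sigma_0\sqrt d)$, a contradiction.

So $\|A\|$ reaches $2M^5\rho_c^3$ for a first time, necessarily after $\tau_a$. The preceding iterate is at a regular time and has $\|A\|\ge M^5\rho_c^3$. Lemma B.4(1) shows that the student is broken there. ∎

### D.2 Proof of Theorem 4.9

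Condition 4.5 holds, and both teachers satisfy (R). Here $\rho_c=1/d$, $\rho_0=\tilde\Theta(d^{-3/2})$, $\mu\le2/\sqrt d$ and $\lambda_*=K/d^3$. Teacher I has $\Delta=(\log2)/K$, and Teacher II has $\Delta\ge d/(2K)$ by (1).

**Teacher II.** We have $\lambda\le2d\le\lambda_*/M^2$ and $\tau_{\max}\ge K/(8M^2d^{7/2})\ge d^{0.9}$. Lemma C.1 gives robustness.

**Teacher I.** We have $M^{15}\lambda_*\le\lambda\le2d^{3/2}$ and $2M^3/(\lambda\rho_0)=\tilde O(1)$. By Lemma C.2, it suffices to show that the run aligns by time $4\sqrt d$.

Let $\xi$ be the signed noise patch of the sample with $\beta_i=1$. Put $\theta_r=\langle z_r,\xi\rangle$, so that $g=\sum_r\theta_r^3$. Let $\tau_b$ be the smaller of $5\sqrt d$ and the first time at which $\rho=2\rho_0$. By (10), (11) and Lemma B.1,

$$\int_0^{\tau_b}\|-D+E+\omega\|\le CK\rho_0^5\sqrt d+\frac{C\rho_0^2}{\alpha^3\sigma_0}+\omega=\tilde O(\rho_0/d).$$

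Set $c_r=\frac32\int_0^\tau\theta_r^2\ge0$. Up to time $\tau_b$, (9) gives

$$z_r=z_r(0)+c_r\xi+\tilde O(\rho_0/d),\qquad \theta_r=\theta_r(0)+c_r\|\xi\|^2+\tilde O(d^{-2}).\tag{17}$$

Given $\xi$, the $\theta_r(0)$ are independent centered Gaussians with variance $\Theta(d^{-3})$. With high probability, all of them are $\tilde O(d^{-3/2})$ in absolute value, and one is at least $d^{-3/2}/2$. For that filter, (17) and (P1) give

$$\theta_r\ge Y:=\tfrac14d^{-3/2}+d\int_0^\tau\theta_r^2.$$

Hence $\dot Y\ge dY^2$, which forces $\tau_b\le4\sqrt d$. It follows that $\rho(\tau_b)=2\rho_0$, and $\tau_b\ge\tau_a$ by Lemma B.2.

At $\tau_b$, (17) implies $\sum_rc_r^2\|\xi\|^2\ge(1-o(1))\rho_0^2$. So some $\theta_r\ge c\rho_0\sqrt{d/m}$, while every $\theta_r\ge-\tilde O(\rho_0)$. Therefore

$$g\ge\frac{c\,d^{3/2}\rho_0^3}{m^{3/2}}\ge\frac{2\lambda(2\rho_0)^3}{M^3},$$

and the run aligns at $\tau_b$. ∎
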